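# Optimal MCC classifier for imbalanced data without labels, using two conditionally independent views

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold that maximizes the Matthews Correlation Coefficient (MCC) depends on the true positives and on the class proportion, so it is normally tuned on labelled data. We ask whether labels are needed at all when each instance has two views that are independent given its class. Two views determine neither the class proportion nor the confusion matrix. If both are informative, they nevertheless determine the MCC-optimal classifier of each view, up to exchanging the class names. For two real scores we give an algorithm that selects both thresholds from $n$ unlabelled instances. Its expected regret for the product of the two absolute MCCs is at most a constant times

$$\min\left\{1,\ \sqrt{\frac1{n\pi}\left(1+\frac{\log\log(16n)}{\log(1/\pi)}\right)}\right\},$$

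where $\pi\le1/2$ is the unknown minority proportion. We prove that this is the minimax rate for every $n$ and $\pi$. When $\pi\le1/\log(16n)$ and the second score has optimal MCC $m'$, the worst-case regret for the first score has the same order as with $nm'^2$ labelled instances. We extend the upper bound to VC classes at a logarithmic cost. Among continuous, monotone, symmetric metrics that give all perfect classifiers the same value, only increasing functions of MCC have optimal thresholds that two informative views always identify.

## 1 Background

In the diagnosis of a rare disease, verified cases are hard to obtain, while unverified measurements may be plentiful. Boughorbel, Jarray and El-Anbari [1], building on [2], derived the optimal MCC classifier for imbalanced problems. It thresholds the conditional class probability at

$$\delta^*=\frac{TP+\gamma(\pi-2TP)}{2\gamma(1-\gamma)},$$

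where $\gamma$ is the proportion of positive predictions. Because $TP$ is unknown, their algorithm searches over thresholds and over the two signs on a labelled validation set. Later work has studied the optimal threshold as $\pi\to0$ [3], and has obtained supervised bounds for the balanced risk in terms of $n\pi$ [4].

We ask whether the labels in this search can be replaced by a second measurement whose own accuracy and threshold are unknown. We then ask how many hidden minority instances the sample must contain.

### 1.1 Latent class methods for unlabelled data

We use the conditional independence assumption of co-training [5]. Hall and Zhou showed that two views do not identify the underlying mixture [6]. Table 1 lists the closest ways around this obstacle. Kong and Schoenebeck also learn from two views, by maximizing a mutual information between predictors [12].

**Table 1. Closest earlier work.**

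| Work | Information used | What is obtained |
|---|---|---|
| Parisi et al. [7] | conditionally independent classifiers | ranking by balanced accuracy |
| Jaffe et al. [8] | at least three such classifiers | class proportion and confusion matrices |
| Steinhardt and Liang [9] | three views | additive risks, with sample size polynomial in $1/\pi$ |
| Blanchard et al. [10] | two views, a weak predictor, irreducible classes | consistency |
| Menon et al. [11] | corrupted labels | optimal balanced accuracy and AUC |

Our starting point, identity (1) below, is not new. It is Spearman's one-factor relation [13], and a normalized form of the rank-one covariance in [7]. Choosing a cut by a standardized statistic is familiar from maximally selected chi-square tests [14] and higher criticism [15]. The multiscale construction in our lower bound follows an idea from adaptive testing [16].

The difficulty lies in the normalization. For two classifiers that each flag a proportion about $\pi$, the denominator of their correlation is about $\pi$. An $O(n^{-1/2})$ bound on covariances then says nothing until $n$ is of order $\pi^{-2}$, and smaller sets are worse still. To our knowledge, the minimax rate and the classification of metrics proved here are new.

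Section 2 states the theorems and the algorithm. Section 3 gives an exact example and a comparison with labelled data. All proofs are in the Supporting information.

## 2 MCC metric for unlabelled data

### 2.1 Mutual MCC

Let $Y\in\{0,1\}$ be the class and $\pi=\mathbb P(Y=1)$. Except in Theorem 1, we take $0<\pi\le1/2$. We observe $n$ independent copies of the two views $(X,X')$, and never $Y$. The letter $C$ denotes absolute constants that may change from line to line.

**Assumption I.** $X$ and $X'$ are independent given $Y$.

We identify a classifier of the first view with the set $A$ on which it predicts 1. Put $a=\mathbb P(X\in A)$ and $c(A)=TP-a\pi$. Its MCC is

$$M(A)=\frac{c(A)}{\sqrt{a(1-a)\pi(1-\pi)}},$$

with value 0 if $a\in\{0,1\}$. Define $b$, $c'(B)$ and $M'(B)$ likewise for a classifier $B$ of the second view.

The *mutual MCC* $\rho(A,B)$ is the MCC of the table that crosses the two predictions. Conditioning on $Y$ shows that their covariance is $c(A)c'(B)/(\pi(1-\pi))$. Hence

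$$\rho(A,B)=M(A)\,M'(B).\tag{1}$$

Given a family of classifiers for each view, let $m=\sup_A|M(A)|$ and $m'=\sup_B|M'(B)|$. For an output $(\hat A,\hat B)$, define

$$\mathrm{Reg}=m-|M(\hat A)|,\qquad \Delta=mm'-|M(\hat A)M'(\hat B)|.$$

For outputs in the families we have $m'\,\mathrm{Reg}\le\Delta$, and symmetrically for the second view.

The absolute values leave open the choice between $\hat A$ and its complement, which is the choice of sign in [1]. Imbalance often settles it. If $a\le1/2$, then $c(A)\ge-a\pi$ gives $M(A)\ge-\sqrt{\pi/(1-\pi)}$. So the less probable side is the correct one whenever $|M(\hat A)|>\sqrt{\pi/(1-\pi)}$.

### 2.2 Suitability of MCC for unlabelled data

A *metric* is a continuous function $\Psi(a,\pi,c)$ on confusion tables with $a,\pi\in(0,1)$ and covariance $c>0$. At fixed $\pi$, we require it to increase strictly with $TP$ and to decrease strictly with $FP$.

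Call a model satisfying Assumption I *oriented* if both views are nonconstant scores with finitely many values, and every nonconstant classifier $\{\text{score}>s\}$ has positive covariance with $Y$. Call $\Psi$ *label-free* if oriented models with the same law of $(X,X')$ always have the same $\Psi$-optimal classifiers among the nonconstant sets $\{X>s\}$.

**Theorem 1. (Metrics that need no labels)** *A metric $\Psi$ is label-free if and only if there is a function $g>0$ such that, for each $\pi\in(0,1)$, $\Psi$ is a strictly increasing function of $c/g(a)$. If a label-free metric is symmetric in $a$ and $\pi$, and takes the same value on all tables with $FP=FN=0$, then it is a strictly increasing function of MCC.*

Thus accuracy, $F_1$, the Jaccard index and Cohen's kappa are not label-free. Balanced accuracy is the asymmetric case $g=1$.

### 2.3 Minimax optimal classifier for the MCC metric

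Let both views be real scores with arbitrary distributions. Let the classifiers be the half-lines, open or closed, in either direction. Hats denote empirical quantities, and $P_n$ is the empirical measure. Put

$$D=n\,|P_n(A\times B)-\hat a\hat b|,\qquad V=n\,\hat a(1-\hat a)\hat b(1-\hat b),$$

so that $|\hat\rho|=D/\sqrt{nV}$. Put also

$$L=\log\log(16n),\qquad \varepsilon=\sqrt{\frac1{n\pi}\left(1+\frac L{\log(1/\pi)}\right)}.$$

A few instances that happen to be extreme in both scores can produce a large $|\hat\rho|$. The algorithm therefore screens the tables first, using an absolute constant $\kappa$.

**Algorithm 1: Estimating the optimal MCC thresholds without labels.**

1. Form the table for each pair of cuts between consecutive distinct observed values of the two scores.
2. Keep the tables with $D\log(1+D/V)\ge\kappa L$.
3. Return a kept pair with the largest $|\hat\rho|$. If none is kept, return any pair.

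The algorithm does not use $\pi$, $m$ or $m'$. With cumulative sums it takes $O(n^2)$ operations.

**Theorem 2. (Regret of the algorithm)** *There are absolute constants $\kappa$ and $C$ such that, for every $n$, every $\pi\le1/2$ and any two real scores satisfying Assumption I, Algorithm 1 has $\mathbb E\Delta\le C\min(1,\varepsilon)$.*

**Theorem 3. (Optimality of the rate)** *Fix $n$ and $\pi\le1/2$. Consider any learning rule, which may be randomized, may know $\pi$, and may return any measurable set $\hat A$.*

*(a) In some model, $\mathbb E[m'\,\mathrm{Reg}]\ge\min(1,\varepsilon)/C$.*

*(b) For each prescribed $m'\in(0,1]$, some model with that value of $m'$ and with $m\ge1/10$ has*

$$\mathbb E\,\mathrm{Reg}\ge\frac1C\min\left(1,\frac1{m'\sqrt{n\pi}}\right).$$

*These models have real scores, satisfy Assumption I and have class proportion $\pi$. In them, half-lines are optimal among all classifiers. In (b) with $m'=1$, the model has $X'=Y$.*

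So the minimax risk is of order $\min(1,\varepsilon)$, both for $\Delta$ and for $m'\,\mathrm{Reg}$. When no scores are supplied, the whole classifier can be learned in the same way.

**Theorem 4. (General classifiers)** *Suppose Assumption I holds, $\pi\le1/2$, and both families are countable with VC dimension at most $d$, where $d\ge1$. Let $0<\delta<1$ and $\Lambda=d\log(2n)+\log(1/\delta)$. Maximize $|\hat\rho|$ over the pairs with $D\ge\kappa'\Lambda$, where $\kappa'$ is a suitable absolute constant, and return any pair if there are none. Then, with probability at least $1-\delta$,*

$$\Delta\le C\sqrt{\Lambda/(n\pi)}.$$

Countability serves only to ensure measurability. For Euclidean views, take unions of cells of nested finite partitions that generate the Borel sets, with $o(n/\log n)$ cells, and let $\delta=1/n$. These unions approximate every Borel set in measure. So if $X'$ is not independent of $Y$, then $|M(\hat A)|$ converges in probability to the best MCC of any classifier of $X$. This is a counterpart, without labels, of the consistency theorem in [1].

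## 3 Results

### 3.1 Synthetic example

Let $X$ take the values $3,2,1$ with probabilities $0.1,0.1,0.8$.

- In model I, the corresponding values of $\mathbb P(Y=1\mid X)$ are $0.5,\,0.2,\,0.0375$, and $X'=Y$.
- In model II, they are $1,\,0.4,\,0.075$, and $X'$ is $Y$ times an independent fair bit.

The law of $(X,X')$ is the same in both models. Table 2 shows that the best threshold for $F_1$ differs between them, so no amount of unlabelled data can determine it. The value of MCC also differs, but its best threshold does not.

**Table 2. Population values in two indistinguishable models.** The better threshold is in bold.

| Classifier | $F_1$, I | $F_1$, II | MCC, I | MCC, II | Mutual MCC |
|---|---|---|---|---|---|
| $X\ge3$ | **1/2** | 2/3 | **4/9** | **2/3** | **4/9** |
| $X\ge2$ | 7/15 | **7/10** | 5/12 | 5/8 | 5/12 |

### 3.2 Comparison with labelled data

If $\pi\le1/\log(16n)$, then $\varepsilon^2\le2/(n\pi)$. By Theorems 2 and 3(b), the minimax value of $\mathbb E\,\mathrm{Reg}$ for thresholds, at given $\pi$ and $m'$, is then of order

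$$\min\{1,\ (nm'^2\pi)^{-1/2}\}.$$

Labelled data are the case $X'=Y$, for which the same theorems give $\min\{1,(n\pi)^{-1/2}\}$. In this worst-case sense, an unlabelled instance is worth $m'^2$ labelled ones, however severe the imbalance. At fixed $\pi$, by contrast, the minimax value of $\mathbb E\Delta$ is of order $\sqrt{\log\log n/n}$.

## 4 Conclusion

With two informative, conditionally independent views, the optimal MCC classifier of each view can be learned without labels, up to its sign. For thresholds we determined the minimax rate at every sample size and imbalance. Our results are theoretical: we ran no experiments and did not optimize the constants. We do not claim that the logarithm in Theorem 4 is necessary. Views that remain dependent within a class are a natural next case.

## Supporting information

### S1 Proof of Theorem 1

In an oriented model, the observable covariance of $\{X>s\}$ with a fixed nonconstant classifier $\{X'>s'\}$ is a fixed positive multiple of $c(\{X>s\})$. So the maximizers of $c/g(a)$ are identified. This proves sufficiency.

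Conversely, let $\Psi$ be label-free. Fix $a_1<a_2$, and let $X$ take three values whose upper sets have masses $a_1,a_2$. A law of $(X,Y)$ is specified by $\pi$ and the two covariances $c_1,c_2>0$. Add a conditionally independent fair bit $X'$ whose covariance with $Y$ is a small $c'>0$. The observable law depends only on the two numbers $c_ic'/(\pi(1-\pi))$. By adjusting $c'$, any two laws with the same ratio $c_2/c_1$ become indistinguishable. Thus the comparison of the two classifiers by $\Psi$ depends only on $(a_1,a_2,c_2/c_1)$.

If the first classifier is perfect, it wins, and the ratio is $(1-a_2)/(1-a_1)$. If the second is perfect, it wins, and the ratio is $a_2/a_1$. At $\pi=1/2$, all small pairs $(c_1,c_2)$ are feasible. Continuity and monotonicity therefore give a unique ratio $G(a_1,a_2)$ at which the classifiers tie. The second wins above it, the first wins below it, and

$$\frac{1-a_2}{1-a_1}<G(a_1,a_2)<\frac{a_2}{a_1}.$$

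Ties are transitive, so $G(a_1,a_3)=G(a_1,a_2)G(a_2,a_3)$. Hence $G(a_1,a_2)=g(a_2)/g(a_1)$ for some $g>0$, which is continuous by the displayed bounds.

So at fixed $\pi$, $\Psi$ and $c/g(a)$ order two tables alike whenever they are nested, meaning that one has at least as much $TP$ and $FP$ as the other. Otherwise, one table has more $TP$ and less $FP$. The table with the larger $TP$ and the larger $FP$ is then nested with both, and $\Psi$ ranks it strictly between them. The two orders again agree. This proves the first claim.

For the second claim, write $\Psi=F_\pi(z)$ with $z=c/(g(a)g(\pi))$. The perfect table has the largest $z$, namely $Z(\pi)=\pi(1-\pi)/g(\pi)^2$. Tables with $a=\pi$ show that $F_\pi$ is continuous and strictly increasing on $(0,Z(\pi)]$. If $z<Z(\pi)$, this value of $z$ is feasible for all $a$ near $\pi$, and symmetry gives $F_a(z)=F_\pi(z)$.

Let $\pi_*$ minimize $Z$ on a compact interval. For every $\pi$ in the interval, this local constancy gives $F_\pi=F_{\pi_*}$ on $(0,Z(\pi_*))$, and continuity extends the equality to $Z(\pi_*)$. So $F_\pi(Z(\pi_*))$ is the perfect value, which forces $Z(\pi)=Z(\pi_*)$. Thus $Z$ is constant, $z$ is a constant multiple of MCC, and $F_\pi$ does not depend on $\pi$. ∎

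### S2 Proof of Theorem 2

Complementing $A$ or $B$ changes none of $|\rho|,|\hat\rho|,D,V$. We therefore represent every pair with $a,b\le1/2$. Let $P$ be the law of $(X,X')$. For any classifiers with $a,b\le 1/2$,

$$|M(A)|\le\sqrt{2a/\pi},\qquad |M'(B)|\le\sqrt{2b/\pi},\qquad P(A\times B)\le ab/\pi.\tag{2}$$

The first two bounds follow from $|c(A)|\le a(1-\pi)$ and its analogue. For the third, let $t,t'$ and $f,f'$ be the true and false positive rates. Then $\pi tt'+(1-\pi)ff'\le(\pi t+(1-\pi)f)(\pi t'+(1-\pi)f')/\pi$.

We also use $z\log(1+z/\lambda)\ge\frac12\min(z,z^2/\lambda)$ and the following standard estimate.

**Lemma.** *Consider half-lines, or products of two half-lines, all contained in a set $R$ with $nP(R)\le\lambda$. Let $Z=\sup_Q n|P_n(Q)-P(Q)|$ over these sets. Then*

$$\mathbb EZ^2\le C\lambda,\qquad \mathbb P(Z\ge z)\le C\exp\{-z\log(1+z/\lambda)/C\}.$$

*Proof.* The first bound is the $L^2$ maximal inequality for a VC class with envelope $1_R$ [17, Theorem 2.14.1]. Talagrand's inequality [18, Theorem 1.4] states that a supremum $Z$ of sums of functions $f$ bounded by 1 satisfies

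$$\mathbb P(Z\ge\mathbb EZ+t)\le C\exp\{-t\log(1+t/v)/C\},\qquad v=\mathbb E\sup_f\sum_i f(X_i,X_i')^2.$$

For $f=\pm(1_Q-P(Q))$ we have $v\le2\lambda$. Take $t=z/2$ when $z\ge2\mathbb EZ$. Otherwise $z\le C\sqrt\lambda$, and the claim is trivial. ∎

Put $\mu=mm'$. We prove that

$$\mathbb P(\Delta>x\varepsilon)\le Cx^{-1.3}\qquad(x\ge x_0),$$

where $x_0$ is a large absolute constant, chosen after $\kappa$. Integrating over $x$ and using $\Delta\le1$ then gives the theorem.

Since $\Delta\le\mu$, we may assume $\mu>x\varepsilon$. Set

$$y=x^{1/10},\quad w^2=n\pi\mu^2,\quad \nu=\frac{x\varepsilon}{100\mu},\quad a_0=\frac{\pi m^2}2,\quad b_0=\frac{\pi m'^2}2.$$

We have $n\pi\varepsilon^2\ge1$, $n\varepsilon^2\ge L\ge1$ and $n\ge w^2\ge x^2$. Also $\sqrt{a_0b_0}=\pi\mu/2$. By (1) and (2),

$$|\rho(A,B)|\le\mu\min(1,\sqrt{a/a_0})\min(1,\sqrt{b/b_0}).\tag{3}$$

**Step 1: the margins.** Let $E$ be the event that every half-line $A$, of any mass, satisfies the following conditions, and that the same holds in the second view with $b_0$.

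- (E1) If $\hat a>0$, then $n^{-2}\le a\le y\hat a$.
- (E2) If $\hat a>0$, then $|\hat a-a|\le y^{3/2}\sqrt{\hat aL/n}$.
- (E3) If $a\ge a_0/y^3$, then $|\hat a-a|\le\nu a$.

By the quantile transformation, it suffices to bound the failure probabilities for uniform observations and intervals starting at 0.

For (E1), an observation falls in $[0,n^{-2}]$ with probability at most $1/n$. If an interval holds $k\ge1$ observations and is longer than $yk/n$, then $[0,yk/n]$ holds at most $k$. By Chernoff's bound, these events have total probability at most $\sum_{k\ge1}e^{-yk/8}$.

For (E2), apply the Lemma to $[0,\min(1,2^jL/n)]$ with $\lambda=2^jL$ and $z=yL2^{(j-1)/2}$, for $j\ge1$. At most $Ce^L$ values of $j$ are needed, and each fails with probability at most $Ce^{-yL/C}$. So, except with probability $Ce^{-y/C}$, all intervals satisfy

$$n|\hat a-a|\le y\max(L,\sqrt{naL}).$$

Together with (E1), this gives (E2) when $n\hat a\ge L$. When $n\hat a<L$, use $|\hat a-a|\le y\hat a$ from (E1).

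For (E3), the ratio $\hat a/a$ is a reverse martingale in $a$. Doob's inequality bounds the failure probability by $y^3/(na_0\nu^2)\le Cy^3/x^2$.

Altogether, $\mathbb P(E^c)\le Cx^{-1.7}$.

**Step 2: a decomposition.** Work on $E$, with pairs having $V>0$. Applying (E3) to the complements gives

$$\sqrt{nV}\ge0.49\,n\sqrt{\hat a\hat b}\ge0.49\,n\sqrt{ab}/y.\tag{4}$$

Write $\xi=n(P_n-P)(A\times B)$. Then

$$\hat\rho=S\rho+\frac\xi{\sqrt{nV}}+r,\qquad S=\sqrt{\frac{na(1-a)b(1-b)}V}\le2y,\qquad r=\frac{n(ab-\hat a\hat b)}{\sqrt{nV}}.$$

By (E1) and (E2),

$$|ab-\hat a\hat b|\le|a-\hat a|\hat b+a|b-\hat b|\le2y^{5/2}\sqrt{\hat a\hat bL/n}.$$

Hence $|r|\le5y^{5/2}\varepsilon\le0.01x\varepsilon$.

Call a pair *wide* if $a\ge a_0/y^3$ and $b\ge b_0/y^3$, and *narrow* otherwise. For a wide pair, (E3) gives $|S-1|\le3\nu$, so $|S\rho-\rho|\le0.03x\varepsilon$. For a narrow pair, (3) gives $|S\rho|\le2\mu y^{-1/2}\le\mu/2$.

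**Step 3: a good pair is kept.** Fix a pair with $|\rho|\ge\mu-0.01x\varepsilon$. By (3), $a\ge0.98a_0$ and $b\ge0.98b_0$, so the pair is wide. On $E$ it satisfies

$$\sqrt{nV}\ge0.48\,n\sqrt{ab}\ge n\pi\mu/5.$$

By (2), $\operatorname{Var}\xi\le nab/\pi$. By Chebyshev's inequality, $|\xi|\le0.01x\varepsilon\sqrt{nV}$ on $E$, outside an event of probability $C/x^2$. Then

$$|\hat\rho|\ge\mu-0.06x\varepsilon\ge\mu/2.\tag{5}$$

Thus $D\ge D_0:=\mu\sqrt{nV}/2$, and $u_0:=D_0/V\le2.5/\pi$. Since $\log(1+u)/u$ decreases,

$$D\log(1+D/V)\ge\frac{n\mu^2}4\cdot\frac{\log(1+u_0)}{u_0}\ge\frac{n\pi\mu^2\log(1/\pi)}{10}\ge\frac{x^2L}{10}\ge\kappa L.$$

So the table of this pair is kept, and the output also satisfies (5).

Call a pair *false* if its table is kept, it satisfies (5), and $|\rho|<\mu-x\varepsilon$. It remains to bound the probability that $E$ holds and a false pair exists. By Step 2, on $E$ every false pair satisfies

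$$|\xi|\ge0.4\,x\varepsilon\sqrt{nV},\qquad\text{and}\qquad|\xi|\ge0.4\,\mu\sqrt{nV}\ \text{ if it is narrow.}\tag{6}$$

**Step 4: dyadic boxes.** Group the pairs into boxes according to their two directions and the powers of two $\bar a,\bar b\le1/2$ with $a\in(\bar a/2,\bar a]$ and $b\in(\bar b/2,\bar b]$. By (E1), only the boxes with $\bar a,\bar b\ge n^{-2}$ matter. There are at most $Ce^{2L}$ of them. For each, put

$$\alpha=\frac{\bar a}{a_0},\quad\beta=\frac{\bar b}{b_0},\quad\lambda=n\bar a\bar b,\quad h=n\mu\sqrt{\bar a\bar b}\,\min(1,\sqrt\alpha)\min(1,\sqrt\beta).$$

Substitution gives

$$\frac h\lambda=\frac2\pi\min(1,\alpha^{-1/2})\min(1,\beta^{-1/2}),\qquad h=\frac{w^2}2\min(\alpha,\sqrt\alpha)\min(\beta,\sqrt\beta).\tag{7}$$

By (3), every pair in the box has $n|P(A\times B)-ab|\le h$. In each view, the union of the half-lines in the box is again a half-line. The product $R$ of these two unions therefore has $nP(R)\le\lambda+h$. On $E$, (4) gives $V\ge\lambda/(20y^2)$.

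Apply the second moment bound of the Lemma to (6). The probability that $E$ holds and the box contains a false pair, or a narrow false pair, is at most

$$\frac{Cy^2(1+h/\lambda)}{x^2n\varepsilon^2},\qquad\text{respectively}\qquad\frac{Cy^2(1+h/\lambda)}{n\mu^2}.\tag{8}$$

**Step 5: boxes with $h\le\lambda$.** We claim that, on $E$, a false pair in such a box has

$$|\xi|\log(1+|\xi|/\lambda)\ge\kappa L/4.\tag{9}$$

Let $u=D/V$, and suppose first that $u\ge y^5$. Then $D/\lambda\ge u/(20y^2)\ge4\sqrt u$. Since $|r|\le|\hat\rho|/50$, the decomposition gives $D\le\lambda+|\xi|+D/50$. Hence $|\xi|\ge D/2$. The left side of (9) is therefore at least

$$\tfrac12D\log(1+\sqrt u)\ge\tfrac14D\log(1+u),$$

and (9) follows because the table is kept.

Suppose instead that $u<y^5$. Then $u^2V=n\hat\rho^2\ge x^2L/4$ gives $V\ge xL/4$. By (6), $|\xi|\ge0.2x^{3/2}L$ and $\xi^2/\lambda\ge x^2L/(Cy^2)$. So (9) holds for $x\ge x_0$.

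By (9) and the Lemma, the box contributes probability at most $p=Ce^{-\kappa L/C}$, where $C$ does not depend on $\kappa$. By (8), it also contributes at most $q=Cy^2/x^2$. Use $\min(p,q)\le p^{1/8}q^{7/8}$, and fix $\kappa$ so large that $p^{1/8}\le Ce^{-2L}$. These boxes then contribute at most $C(y^2/x^2)^{7/8}\le Cx^{-1.5}$ in total.

**Step 6: boxes with $h>\lambda$.** A wide pair requires $\alpha,\beta\ge y^{-3}$. Summing (8) with the help of (7), wide false pairs contribute at most $Cy^2(\log y)^2/x^2$.

A narrow pair has $\min(\alpha,\beta)<2y^{-3}$. If $A\times B$ contained no observation, we would have

$$|\xi|\le2h\le3n\mu\sqrt{\bar a\bar b}\,y^{-3/2}.$$

This contradicts (6) for large $y$, because $\sqrt{nV}\ge n\sqrt{\bar a\bar b}/(5y)$. A narrow false pair therefore requires an observation in $R$, which has probability at most $p=2h$. By (7) and (8), its probability is also at most

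$$q=Cy^2w^{-2}\min(1,\alpha^{-1/2})\min(1,\beta^{-1/2}).$$

Using (7) once more,

$$p^{1/8}q^{7/8}\le Cy^2w^{-3/2}\min(\alpha^{1/8},\alpha^{-3/8})\min(\beta^{1/8},\beta^{-3/8}).$$

Both $\alpha$ and $\beta$ run through geometric sequences of ratio 2. The sum over the boxes is thus at most $Cy^2w^{-3/2}\le Cx^{-1.3}$.

Adding the contributions of Steps 1, 3, 5 and 6 completes the proof. ∎

### S3 Proof of Theorem 3

Let $X$ be uniform on $[0,1]$ and put $\sigma=\sqrt{\pi(1-\pi)}$. Write $\psi_A=(1_A-a)/\sqrt{a(1-a)}$, with $\psi_A=0$ if $a\in\{0,1\}$, and $\phi_t=\psi_{[0,t]}$. If $\mathbb P(Y=1\mid X)=\pi+\sigma g(X)$ with $\int g=0$, then $M(A)=\langle\psi_A,g\rangle$ in $L^2[0,1]$. For $s\le t/16$,

$$\langle\phi_s,\phi_t\rangle=\sqrt{\frac{s(1-t)}{t(1-s)}}\le\frac14.\tag{10}$$

If $g$ is a nonincreasing step function, then $\sup_A|\langle\psi_A,g\rangle|$ is attained at some $[0,t]$ with $t$ a jump of $g$. Indeed, $\int_Ag\le\int_0^ag$. The right side is linear in $a$ between jumps and vanishes at 0 and 1, while $\sqrt{a(1-a)}$ is concave. Complements give the other sign.

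**Part (b).** Let $X'=Y\zeta$, where $\zeta$ is an independent Bernoulli variable with mean $r$. Then $m'^2=r(1-\pi)/(1-\pi r)\in[r/2,r]$, and we choose $r$ to obtain the prescribed $m'$. For $0<\tau\le1/20$, consider the two conditional probabilities

$$\eta_\pm=\pi+\sigma\left[\tfrac1{10}(\phi_{\pi/16}+\phi_\pi)\pm\tau(\phi_{\pi/16}-\phi_\pi)\right].$$

Both are nonincreasing step functions, bounded above by $\pi+0.6\sqrt{1-\pi}+0.05(1-\pi)\le0.95$. On $[0,\pi]$ they are at least $0.05$ and differ by at most $8\tau$. Elsewhere they are at least $0.8\pi$ and differ by at most $2\pi\tau$. The chi-square divergence between the two observable laws is therefore

$$\int\frac{r(\eta_+-\eta_-)^2}{\eta_-(1-r\eta_-)}\le Cr\pi\tau^2.$$

Take $\tau=\min(1,(n\pi r)^{-1/2})/C$ with $C$ large. The two sample laws are then within total variation distance $1/2$.

Let $\omega=\langle\phi_{\pi/16},\phi_\pi\rangle\le1/4$ and $m_0=(1+\omega)/10$. Each model has $m\ge m_0+\tau(1-\omega)$. For every set $A$, the remark on step functions gives

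$$|M_+|+|M_-|=\max(|M_++M_-|,\,|M_+-M_-|)\le\max(2m_0,\,2\sqrt2\,\tau)=2m_0.$$

The two regrets are nonnegative and so sum to at least $3\tau/2$. Integrating against the common part of the two sample laws, their expectations sum to at least $3\tau/4$. This proves (b).

**Part (a).** Let $K\ge1$ be a large absolute constant. If $L\le K\log(1/\pi)$, then (b) with $m'=1$ suffices. Otherwise $n$ is large and $\pi>1/\log(16n)$. Put

$$\mu^2=\frac L{100\,n\pi\log(1/\pi)},\qquad J=\left\lfloor\log_{16}\frac1{4\mu^2}\right\rfloor.$$

Then $\mu\ge\varepsilon/15$. For $K$ large we also have $4\mu^2\le n^{-1/2}$ and $\log J\ge L/2$. For $1\le j\le J$, let

$$a_j=\pi16^{-j},\quad b_j=4\pi\mu^216^j,\quad m_j=\sqrt{a_j/(2\pi)},\quad m_j'=\sqrt{b_j/(2\pi)}.$$

Then $a_j,b_j\le\pi$ and $m_jm_j'=\mu$.

In model $j$, both views are uniform and are independent given $Y$. Their conditional class probabilities are $\pi+\sigma m_j\phi_{a_j}$ and $\pi+\sigma m_j'\phi_{b_j}$, which lie between $0$ and $\pi+\sqrt{(1-\pi)/2}\le1$. The optimal MCCs are $m_j$ and $m'_j$. The observable density is $1+f$, where $f=\mu\,\phi_{a_j}\otimes\phi_{b_j}$.

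The Kullback–Leibler divergence of this density from the uniform one is $\int[(1+f)\log(1+f)-f]$. The corner $[0,a_j]\times[0,b_j]$ has area $4\pi^2\mu^2$. There $0\le f\le1/(2\pi)$, and we bound the integrand by $f\log(1+f)$. Elsewhere we bound it by $f^2$, whose integral off the corner is at most $\mu^2(a_j+b_j)$. The divergence for the whole sample is thus at most

$$n\left[2\pi\mu^2\log(1/\pi)+2\pi\mu^2\right]\le L/20\le\tfrac1{10}\log J.$$

By Fano's inequality, every estimate of $j$ errs with average probability at least $1/2$.

By (10), $\langle\psi_A,\phi_{a_j}\rangle^2+\langle\psi_A,\phi_{a_k}\rangle^2\le5/4$ for $j\ne k$. So at most one index has $|\langle\psi_{\hat A},\phi_{a_j}\rangle|>4/5$. Use that index as the estimate when it exists. Every error entails

$$m'\,\mathrm{Reg}=\mu\,(1-|\langle\psi_{\hat A},\phi_{a_j}\rangle|)\ge\mu/5.$$

Some model therefore has $\mathbb E[m'\,\mathrm{Reg}]\ge\mu/10$. ∎

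### S4 Proof of Theorem 4

Put $\ell=\Lambda/n$, which we may assume is at most 1. The classifiers, their complements and their products have at most $C(2n+1)^{2d}$ traces on $2n$ points. By the relative Vapnik–Chervonenkis inequalities [19, Theorem 5.1], with probability at least $1-\delta$ all these sets $Q$ satisfy

$$|P_n(Q)-P(Q)|\le C\left(\sqrt{P(Q)\ell}+\ell\right).$$

Work on this event, with $a,b\le1/2$. Write $q=ab/\pi$ and $s=P(A\times B)-ab$, so that $D=n|\hat s|$. By (2),

$$|s|\le q,\qquad|\hat s-s|\le C(\sqrt{q\ell}+\ell).\tag{11}$$

A kept pair has $|\hat s|\ge\kappa'\ell$. For $\kappa'$ large, (11) forces $q\ge\ell$. Each of $\hat a,1-\hat a,\hat b,1-\hat b$ is at least $|\hat s|$, and hence lies within a factor 2 of its population value. Consequently every kept pair satisfies

$$|\hat\rho-\rho|\le C\sqrt{\frac{q\ell}{ab}}+C|\rho|\left(\sqrt{\frac\ell a}+\sqrt{\frac\ell b}\right)\le C\sqrt{\frac\ell\pi},\tag{12}$$

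where the last step uses (1) and (2).

Let $\mu=mm'$, and let $K$ be a large absolute constant. If $\pi\mu^2\le K\ell$, then $\Delta\le\mu$ proves the claim. Otherwise, consider any pair with $|\rho|\ge\mu/2$. By (1) and (2), it has $q\ge\pi\mu^2/16\ge K\ell/16$. Moreover $|s|\ge|\rho|\sqrt{ab}/2\ge\sqrt{Kq\ell}/4$. For $K$ large, (11) shows that the pair is kept. The supremum of $|\rho|$ over kept pairs is therefore $\mu$, and (12) gives $\Delta\le C\sqrt{\ell/\pi}$. ∎
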